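# Window length in stability and disturbance attenuation tests for a switched Markov jump linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutz and Stilwell characterized uniform stability and disturbance attenuation of a switched Markov jump linear system by linear matrix inequalities (LMIs) indexed by windows of $M$ future transition matrices, for some $M$. We bound the error at a given $M$. Consider $N$ modes, all of positive initial probability, $n$ states, and switching constraints of finite memory $L$. The certified gain is at most the gain obtained by scaling the state and input matrices by $(Nn)^{1/(2(M-L+1))}$, provided the scaled system is stable. For a stable system with positive transition probabilities that satisfies a mixing condition, the error is exponentially small in $M$. The number of LMIs is then polynomial in the inverse accuracy. The mixing condition holds for almost every such system when $N\ge 3n^{10}$, or when $N\ge n+6$ and successive modes are independent. For the decay rate, exponential convergence requires only that the transition matrices share a zero pattern. Examples show that the orders in $M$ in both gain bounds are optimal.

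## I. Introduction

A switched Markov jump linear system is a linear system whose matrices are selected by a Markov chain, while the transition matrix of the chain is selected from a finite list by an unknown switching sequence. A typical instance is a control loop closed over a wireless link whose loss statistics change unpredictably.

For constant transition probabilities, Costa and Fragoso [2] characterize mean square stability, and Seiler and Sengupta [3] prove a bounded real lemma. Aberkane [4] treats known time-varying probabilities by infinitely many LMIs. For unknown probabilities in a polytope, Zacchia Lun et al. [5] relate stability to a joint spectral radius and show that deciding it is NP-hard.

The closest work is that of Lutz and Stilwell [1], who build on Lee and Dullerud [6], [7]. Their main theorem states that, if every mode has positive probability at every time, stability and strict contractiveness are equivalent to feasibility of at most $NJ^{M+1}$ LMIs for some $M$. Here $J$ is the number of transition matrices. Their proof takes $M$ of order $(\rho/\epsilon)\log(\rho/\epsilon)$, where $\epsilon$ is a perturbation of a Riccati equation that the gain margin must absorb and $\rho$ bounds the solutions. The resulting number of LMIs is exponential in $\rho/\epsilon$.

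More is known for deterministic switched systems. Path-dependent stability tests have relative error $O((\log n)/M)$ [8], [9]; see [11] for nonnegative matrices. For the gain, Philippe et al. [10] prove a guarantee with scaling factor $\sqrt n$. They conjecture that the factor improves to $n^{1/(2d)}$ with horizon $d+1$. The construction of Ninite et al. [12] approximates a quadratic cost with geometric error, but it has no disturbance input and its rate comes from a fixed stability margin. In the gain problem, the margin of the worst-case closed loop may vanish as the attenuation level approaches its optimum.

We obtain three results for the LMIs of [1].

1. Theorem 10 bounds the loss in the gain by a scaling that depends only on the dimensions and the window, for arbitrary transition matrices. Its proof also settles the conjecture of [10] under the minimality and stability assumptions used there (Corollary 11).
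2. Theorem 16, the main result, reduces the window to order $\log(\rho/\epsilon)$ for positive transition probabilities under a mixing condition. We show that Riccati solutions become almost *totally ordered* at a rate independent of the gain margin. Proposition 15 shows that the condition is typical when there are enough modes.
3. Theorem 5 gives exponential convergence for the decay rate, for all state matrices, when the transition matrices share a zero pattern.

The errors are measured against the true values when the switching constraints have finite memory. Otherwise they are measured against a finite-memory enlargement of the constraints.

Several tools are borrowed. The perturbed Riccati equations come from [1], [7]. Summation over the phases of a multistep inequality is familiar from stability analysis [6], [9]. The determinant argument goes back to John [17] and to Kiefer and Wolfowitz [18]. Subtracting a common minorant is Doeblin's device for Markov chains. Hilbert's metric is applied to switched systems in [14].

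### Notation

Let $\mathcal N=\{1,\dots,N\}$ and $\mathcal J=\{1,\dots,J\}$. Symmetric matrices carry the semidefinite order, and $\|x\|_X^2=x^{\mathsf T}Xx$. A *tuple* $P=(P(1),\dots,P(N))$ of symmetric $n\times n$ matrices is identified with a block diagonal matrix. This defines its order, norm, trace and determinant. We put $\mu(P)=\min_i\|P(i)\|$. A *word* is a finite sequence in $\mathcal J$, and $|u|$ is its length. For a word $r$, the words $r^-$ and $r^+$ result from deleting its last and first letter, respectively. For a random sequence, $\|w\|_{2,e}^2=\sum_k\mathbf E\|w(k)\|^2$.

## II. Preliminaries

Let $\mathcal G=\{(A(i),B(i),C(i),D(i)):i\in\mathcal N\}$ and consider

$$
\begin{bmatrix}x(k+1)\\ z(k)\end{bmatrix}
=\begin{bmatrix}A(\theta(k))&B(\theta(k))\\ C(\theta(k))&D(\theta(k))\end{bmatrix}
\begin{bmatrix}x(k)\\ w(k)\end{bmatrix},\qquad x(k)\in\mathbb R^n. \tag{1}
$$

Stochastic matrices $\Pi(s)=[\pi_{ij}(s)]$, $s\in\mathcal J$, and a nonempty set $\Psi$ of sequences $\psi:\mathbb N\to\mathcal J$ are given. The chain moves from $\theta(k-1)$ to $\theta(k)$ according to $\Pi(\psi(k))$. Throughout, $\mathbf P\{\theta(0)=i\}>0$ for all $i$. Disturbances are nonanticipative: $w(k)$ is a function of $\theta(0),\dots,\theta(k)$. The state transition matrix is $\Phi(k,j)$.

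**Definition 1.** The *decay rate* $\lambda_*(\Psi)$ is the infimum of the $\lambda>0$ for which some $c\ge1$ satisfies

$$
\mathbf E[\Phi^{\mathsf T}(k,j)\Phi(k,j)\mid\theta(j)=i]\le c\lambda^{k-j}I \tag{2}
$$

for all $i$, all $k\ge j\ge0$ and all $\psi\in\Psi$. The system is *stable* if $\lambda_*(\Psi)<1$. The *gain* $\gamma_*(\Psi)=\gamma_*(\mathcal G,\Psi)$ is the supremum of $\|z\|_{2,e}$ over $\psi\in\Psi$ and $\|w\|_{2,e}\le1$, with $x(0)=0$.

Let $\Psi_M$ be the set of words of length $M$ that occur in members of $\Psi$. For unknowns $X(i,u)>0$, $u\in\Psi_M$, put $\tilde X(i,r)=\sum_j\pi_{ij}(r_1)X(j,r^+)$. The two tests of [1] require, for all $i\in\mathcal N$ and $r\in\Psi_{M+1}$, that

$$
A^{\mathsf T}\tilde X(i,r)A<\lambda X(i,r^-) \tag{3}
$$

and

$$
\begin{bmatrix}A&B\\C&D\end{bmatrix}^{\mathsf T}
\begin{bmatrix}\tilde X(i,r)&0\\0&I\end{bmatrix}
\begin{bmatrix}A&B\\C&D\end{bmatrix}
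<\begin{bmatrix}X(i,r^-)&0\\0&\gamma^2I\end{bmatrix}, \tag{4}
$$

respectively. Here and below, the mode argument of $A,B,C,D$ is dropped when it is clear. Let $\lambda_M$ and $\gamma_M$ be the infima of the positive $\lambda$ and $\gamma$ for which (3) and (4) are feasible. Both are nonincreasing in $M$.

**Proposition 2** (Thms. 10 and 28 of [1], rescaled). *For every $M$, $\lambda_*(\Psi)\le\lambda_M$ and $\gamma_*(\Psi)\le\gamma_M$. Moreover, $\lambda_M\to\lambda_*(\Psi)$. If the system is stable and $\mathbf P\{\theta(k)=i\}>0$ for all $i,k,\psi$, then $\gamma_M\to\gamma_*(\Psi)$.*

The two inequalities come from the sufficiency proofs in [1], which do not use positivity of the mode probabilities.

Let $\Psi^{[M]}$ consist of all sequences whose subwords of length $M+1$ lie in $\Psi_{M+1}$. These sets are shift invariant, decrease with $M$, and contain $\Psi$. The tests with window $M$ are the same for $\Psi$ and $\Psi^{[M]}$, so

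$$
\lambda_*(\Psi)\le\lambda_*(\Psi^{[M]})\le\lambda_M,\qquad
\gamma_*(\Psi)\le\gamma_*(\Psi^{[M]})\le\gamma_M. \tag{5}
$$

We say that $\Psi$ has *memory $L$* if $\Psi=\Psi^{[L]}$. Then $\Psi^{[M]}=\Psi$ for $M\ge L$. Arbitrary switching has memory $0$, and the walks in a directed graph on $\mathcal J$ have memory $1$.

A word is *$M$-admissible* if it is a prefix of a member of $\Psi^{[M]}$. Its subwords are then $M$-admissible too. We also use the following *splicing property*: if $r\in\Psi_{M+1}$ and $r^+f$ is $M$-admissible, then so is $rf$.

Hilbert's distance between positive definite Hermitian matrices is
$$d_H(Y,Y')=\inf\{\log(b/a):a,b>0,\ aY'\le Y\le bY'\}.$$

**Proposition 3** ([13]). *A linear map from one cone of positive definite matrices into another does not increase $d_H$. If its image has diameter at most $\Theta<\infty$, it contracts $d_H$ by the factor $\tanh(\Theta/4)$.*

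**Proposition 4** ([15]; see also [16, Ch. 6]). *Let finitely many complex square matrices $K_e$, not all zero, have no nontrivial common invariant subspace. After a common similarity, there are nonzero orthogonal projectors $Q_a$, $a\in\mathbb Z/h\mathbb Z$, with sum $I$ and $K_eQ_a=Q_{a+1}K_e$. They can be chosen so that, for some multiple $\ell$ of $h$, the $\ell$th power of $Y\mapsto\sum_eK_e^*YK_e$ maps every nonzero positive semidefinite matrix on the range of $Q_a$ to a positive definite matrix on that range.*

## III. Switched Markov jump linear system

### A. Stability

To each window we attach the Lyapunov matrix of its worst continuation, as measured by the trace. This matrix nearly dominates those of all other continuations.

**Theorem 5.** *Suppose that $\Pi(1),\dots,\Pi(J)$ have the same zero pattern. There are $C_0,a,M_0>0$, depending only on the $A(i)$ and $\Pi(s)$, such that for every $\Psi$ and $M\ge M_0$,*

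$$
\lambda_*(\Psi^{[M]})\le\lambda_M\le(1+C_0e^{-aM})\,\lambda_*(\Psi^{[M]}).
$$

*Proof:* For $(i,j)$ in the common support, let $K_{ij}=e_je_i^{\mathsf T}\otimes A(i)$ act on $\mathbb C^{Nn}$. Define
$$\mathcal L_s(Y)=\sum_{i,j}\pi_{ij}(s)K_{ij}^*YK_{ij},\qquad \mathcal L_{s_1\cdots s_k}=\mathcal L_{s_1}\cdots\mathcal L_{s_k}.$$
The diagonal blocks of $\mathcal L_v(I)$ are the expectations in (2). Fix $\lambda>\lambda_*(\Psi^{[M]})$. Then

$$
\lambda^{-|v|}\operatorname{tr}\mathcal L_v(I)\to0\quad\text{as }|v|\to\infty, \tag{6}
$$

uniformly over $M$-admissible $v$. To certify a rate $\lambda'$, it suffices to find Hermitian $Y(u)>0$ with

$$
\mathcal L_{r_1}(Y(r^+))<\lambda'Y(r^-),\qquad r\in\Psi_{M+1}. \tag{7}
$$

Indeed, the real parts of their diagonal blocks solve (3).

Choose a basis in which the $K_{ij}$ are block triangular with irreducible diagonal blocks. Feasibility of (7) does not depend on the basis. The trace in (6) is a weighted sum of squared Frobenius norms of products, so (6) survives a change of basis and passes to each diagonal block. Conversely, a block diagonal scaling makes the off-diagonal blocks arbitrarily small. Solutions of the finitely many strict inequalities (7) for the diagonal blocks therefore combine into a solution for the whole family. A zero block is trivial, so we may assume that Proposition 4 applies.

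Let $\mathcal C_b$ be the cone of positive definite matrices on the range of $Q_b$. The $K_{ij}$ have no common kernel, so $\mathcal L_s(\mathcal C_{b+1})\subset\mathcal C_b$. All weights $\pi_{ij}(s)$ are positive. Hence every $\mathcal L_v$ with $|v|=\ell$ maps $\overline{\mathcal C_b}\setminus\{0\}$ into $\mathcal C_b$. By compactness, these images have diameter at most some $\Theta\in(0,\infty)$. For $|u|=M\ge\ell$, the set $\mathcal L_u(\mathcal C_{b+M})$ thus has diameter at most
$$\sigma=\Theta\tanh(\Theta/4)^{\lfloor M/\ell\rfloor-1}.$$

For $u\in\Psi_M$, consider the matrices $\lambda^{-|uf|}Q_b\mathcal L_{uf}(I)Q_b$ with $uf$ $M$-admissible. They lie in $\mathcal L_u(\mathcal C_{b+M})$. By (6), one of them, $Y_b(u)$, has largest trace. If $d_H(Y,Y')\le\sigma$ and $\operatorname{tr}Y\le\operatorname{tr}Y'$, then $Y\le e^\sigma Y'$. So all these matrices are at most $e^\sigma Y_b(u)$. Splicing gives
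$$\mathcal L_{r_1}(Y_{b+1}(r^+))\le\lambda e^\sigma Y_b(r^-).$$
Therefore $Y(u)=\sum_bY_b(u)$ solves (7) for every $\lambda'>\lambda e^\sigma$. Let $\lambda\downarrow\lambda_*(\Psi^{[M]})$ and take the worst constants over the blocks. The lower bound is (5). ∎

### B. Disturbance Attenuation

Lemmas 7–9 prepare the general bound in Theorem 10. The rest of the subsection leads to Theorem 16.

**Definition 6.** For $\gamma>0$ and $i\in\mathcal N$, let

$$
\mathcal W(i,X)=\gamma^2I-D^{\mathsf T}D-B^{\mathsf T}XB,\qquad
\mathcal R(i,X)=B^{\mathsf T}XA+D^{\mathsf T}C.
$$

When $\mathcal W(i,X)>0$, let

$$
\mathcal S(i,X)=A^{\mathsf T}XA+C^{\mathsf T}C+\mathcal R^{\mathsf T}\mathcal W^{-1}\mathcal R,\qquad
\mathcal F(i,X)=A+B\mathcal W^{-1}\mathcal R.
$$

Let $\mathbb D$ be the convex set of tuples $P\ge0$ with $\mathcal W(i,P(i))>0$ for all $i$. For $\epsilon\ge0$ and $P\in\mathbb D$, define

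$$
\mathcal T_s(P)(i)=\sum_j\pi_{ij}(s)\,\mathcal S(j,P(j))+\epsilon I,\qquad
\mathcal T_{s_1\cdots s_k}=\mathcal T_{s_1}\circ\cdots\circ\mathcal T_{s_k}.
$$

**Lemma 7.** *On $\{X\ge0:\mathcal W(i,X)>0\}$, the map $\mathcal S(i,\cdot)$ is positive semidefinite, monotone and convex. Let $X$ be in this set, $0\le Z\le X$, and $\Delta=X-Z$. Then $Z$ is in the set, and*

$$
\mathcal F(i,Z)^{\mathsf T}\Delta\mathcal F(i,Z)\le\mathcal S(i,X)-\mathcal S(i,Z)\le\mathcal F(i,X)^{\mathsf T}\Delta\mathcal F(i,X). \tag{8}
$$

*If $\mathcal W(i,X)\ge\omega\gamma^2I$ with $\omega>0$, then also*

$$
\mathcal S(i,X)-\mathcal S(i,Z)\ge\omega\,\mathcal F(i,X)^{\mathsf T}\Delta\mathcal F(i,X). \tag{9}
$$

*Proof:* Evaluate $\mathcal W,\mathcal R,\mathcal F$ at $(i,X)$. For $w=\mathcal W^{-1}\mathcal Rx+v$, completing the square gives

$$
\|Cx+Dw\|^2-\gamma^2\|w\|^2+\|Ax+Bw\|_X^2=x^{\mathsf T}\mathcal S(i,X)x-\|v\|_{\mathcal W}^2. \tag{10}
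$$

Thus $x^{\mathsf T}\mathcal S(i,X)x$ is a maximum over $w$ of nondecreasing affine functions of $X$, and $w=0$ gives a nonnegative value. This proves the first assertion. Clearly $\mathcal W(i,Z)\ge\mathcal W$. Using the maximizer for $Z$ in the problem for $X$, and conversely, gives (8).

By (10),
$$x^{\mathsf T}(\mathcal S(i,X)-\mathcal S(i,Z))x=\min_v\big(\|v\|_{\mathcal W}^2+\|\mathcal Fx+Bv\|_\Delta^2\big).$$
Also $B^{\mathsf T}\Delta B\le\gamma^2I-\mathcal W\le(\omega^{-1}-1)\mathcal W$. Hence
$$\|\mathcal Fx\|_\Delta\le\|\mathcal Fx+Bv\|_\Delta+(\omega^{-1}-1)^{1/2}\|v\|_{\mathcal W},$$
and the Cauchy–Schwarz inequality yields (9). ∎

**Lemma 8.** *Let $\epsilon>0$. Suppose that tuples $Y(u)\in\mathbb D$, $u\in\Psi_M$, satisfy $\mathcal T_{r_1}(Y(r^+))\le Y(r^-)+\frac\epsilon2I$ for all $r\in\Psi_{M+1}$. Then (4) is feasible.*

*Proof:* Set $X(i,u)=\mathcal S(i,Y(u)(i))+\frac\epsilon2I>0$. Then $\tilde X(i,r)\le Y(r^-)(i)$. Hence $\mathcal W(i,\tilde X(i,r))>0$ and $\mathcal S(i,\tilde X(i,r))<X(i,r^-)$. A Schur complement gives (4). ∎

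Define $P_\emptyset=0$ and $P_{sv}=\mathcal T_s(P_v)$ whenever this makes sense. The linearizations along these solutions are the order preserving linear maps

$$
\Lambda_{s,v}(\Delta)(i)=\sum_j\pi_{ij}(s)\,\mathcal F(j,P_v(j))^{\mathsf T}\Delta(j)\,\mathcal F(j,P_v(j)),\qquad
\Lambda_{su,v}=\Lambda_{s,uv}\Lambda_{u,v},
$$

with $\Lambda_{\emptyset,v}$ the identity. By (8),

$$
0\le P_{uv}-\mathcal T_u(Z)\le\Lambda_{u,v}(P_v-Z)\qquad\text{for }0\le Z\le P_v. \tag{11}
$$

The next lemma is a quantitative form of [1, Thm. 23 and Lem. 25].

**Lemma 9.** *Suppose that (2) holds on $\Psi^{[L]}$ with $\lambda<1$. There is $\beta\ge1$, depending only on $\mathcal G,c,\lambda$, with the following property. For $0<\delta\le1$, put*

$$
\gamma=\gamma_*(\Psi^{[L]})+\delta,\qquad\epsilon=\frac{\delta^2}{8\beta^2},\qquad\rho=\frac{8\beta^2\gamma}{\delta}.
$$

*Then $P_v$ is defined for every $L$-admissible $v$, and $\mathcal W(i,P_v(i))\ge\frac{\gamma\delta}2I$. If $v\ne\emptyset$ and $uv$ is $L$-admissible, then*

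$$
\epsilon I\le P_v\le\rho I,\qquad\Lambda_{u,v}(I)\le(\rho/\epsilon)I. \tag{12}
$$

*Proof:* Fix $\psi\in\Psi^{[L]}$, condition on $\theta(0)=i$, and let $x(0)=x_0$. By the Markov property,
$$\mathbf E\|\Phi(k,j+1)B(\theta(j))w(j)\|^2\le c\lambda^{k-j-1}\,\mathbf E\|B(\theta(j))w(j)\|^2.$$
The inequalities of Minkowski and Young give $\|x\|_{2,e}\le\beta(\|x_0\|+\|w\|_{2,e})$ for a suitable $\beta\ge1$. Enlarge $\beta$ so that the zero-input output has norm at most $\beta\|x_0\|$.

The conditional zero-state gain is at most $\gamma-\delta$, as one sees by multiplying $w$ by the indicator of $\{\theta(0)=i\}$. Put $g=\gamma-\delta/2$, so that $\gamma^2-g^2\ge\gamma\delta/2$. Then

$$
\|z\|_{2,e}^2+2\epsilon\|x\|_{2,e}^2-\gamma^2\|w\|_{2,e}^2
\le(g\|w\|_{2,e}+2\beta\|x_0\|)^2-\gamma^2\|w\|_{2,e}^2\le\rho\|x_0\|^2. \tag{13}
$$

Let $\hat P_v$ denote the solutions with $2\epsilon$ in place of $\epsilon$. We prove the following by induction on $T=|v|$, for admissible $v$ and any $\psi\in\Psi^{[L]}$ beginning with $v$. The tuple $\hat P_v$ is defined, $\mathcal W(i,\hat P_v(i))\ge\frac{\gamma\delta}2I$, and some input vanishing after time $T$ satisfies

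$$
\sum_{k=0}^T\mathbf E\big[\|z(k)\|^2+2\epsilon\|x(k)\|^2-\gamma^2\|w(k)\|^2\big]=x_0^{\mathsf T}\big(\mathcal S(i,\hat P_v(i))+2\epsilon I\big)x_0. \tag{14}
$$

If $T>0$, the hypothesis for $v^+$ shows that $\hat P_v$ is defined. Apply an arbitrary $w(0)=w_0$, followed, if $T>0$, by the input supplied for $v^+$. The sum in (14) then equals
$$\|Cx_0+Dw_0\|^2+2\epsilon\|x_0\|^2-\gamma^2\|w_0\|^2+\|Ax_0+Bw_0\|_{\hat P_v(i)}^2.$$
It is at most the left side of (13). Taking $x_0=0$ gives the bound on $\mathcal W$, and maximizing over $w_0$ gives (14).

By (13) and (14), $\hat P_v\le\rho I$. Monotonicity shows that $P_v$ is defined and that $P_v\le\hat P_v$. For $v\neq\emptyset$ we have $P_v\ge\epsilon I$ and $\hat P_v-P_v\ge\epsilon I$. Iterating the left inequality in (8) gives
$$\rho I\ge\hat P_{uv}-P_{uv}\ge\Lambda_{u,v}(\hat P_v-P_v)\ge\epsilon\Lambda_{u,v}(I).\qquad∎$$

Write $\mathcal G_\alpha=\{(\alpha A(i),\alpha B(i),C(i),D(i))\}$.

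**Theorem 10.** *Let $M\ge L\ge0$, $d=M-L+1$ and $\alpha=(Nn)^{1/(2d)}$. If $\mathcal G_\alpha$ is stable on $\Psi^{[L]}$, then the test (4) for $\mathcal G$ and $\Psi$ satisfies*

$$
\gamma_*(\mathcal G,\Psi)\le\gamma_M\le\gamma_*(\mathcal G_\alpha,\Psi^{[L]}).
$$

*Proof:* Apply Lemma 9 to $\mathcal G_\alpha$. In terms of the operators of $\mathcal G$, its solutions obey $P_{sv}=\mathcal T_s(\alpha^2P_v)$.

For an $L$-admissible word $u$ with $|u|\ge L$, let $\mathcal K(u)$ be the closed convex hull of the $P_v$, where $v$ ranges over the nonempty $L$-admissible words that begin with the first $L$ letters of $u$. This is a compact set of positive definite tuples. The uniform bound on $\mathcal W$ gives $\alpha^2\mathcal K(u)\subset\mathbb D$.

Write $Z\preceq\mathcal K(u)$ if $0\le Z\le P$ for some $P\in\mathcal K(u)$. If $su$ is admissible, then splicing and the monotonicity, convexity and continuity of $\mathcal T_s$ give

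$$
Z\preceq\mathcal K(u)\ \Longrightarrow\ \mathcal T_s(\alpha^2Z)\preceq\mathcal K(su). \tag{15}
$$

Let $Z_0(u)$ be the maximizer of the determinant on $\mathcal K(u)$. Differentiating $\log\det$ toward $P\in\mathcal K(u)$ gives $\operatorname{tr}(Z_0(u)^{-1}P)\le Nn$. Hence $P\le\alpha^{2d}Z_0(u)$.

Define $Z_k(su)=\mathcal T_s(\alpha^2Z_{k-1}(u))$ for $1\le k\le d$. Each $Z_k$ depends only on the first $L+k$ letters of its argument. By (15), it is well defined and $Z_k(u)\preceq\mathcal K(u)$. In particular, $Z_d\le\alpha^{2d}Z_0$.

Choose weights $t_k=t_0\alpha^{-2k}$, $0\le k<d$, with sum one, and set
$$Y(u)=\sum_{k=0}^{d-1}t_k\alpha^2Z_k(u)\in\mathbb D,\qquad u\in\Psi_M.$$
For $r\in\Psi_{M+1}$, convexity gives

$$
\mathcal T_{r_1}(Y(r^+))\le\sum_{k=0}^{d-1}t_kZ_{k+1}(r)
=\sum_{k=1}^{d-1}t_k\alpha^2Z_k(r)+t_{d-1}Z_d(r)\le Y(r^-), \tag{16}
$$

because $t_{d-1}\alpha^{2d}=t_0\alpha^2$. Apply Lemma 8 and let $\delta\downarrow0$. ∎

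The same average proves [10, Conj. 1], with the standing assumptions of that paper imposed on the scaled system.

**Corollary 11.** *Consider a deterministic switched system whose matrices $(A,B,C,D)$ are selected by the edges of a path in a strongly connected graph. Suppose that, after every $A$ and $B$ is multiplied by $\alpha=n^{1/(2d)}$, the system is minimal and internally stable in the sense of [10] and has $\ell^2$ gain at most one. Then there are positive definite quadratic forms $Y_v$, indexed by the paths with $d+1$ edges, such that*

$$
Y_{v'}(Ax+Bw)+\|Cx+Dw\|^2\le Y_v(x)+\|w\|^2.
$$

*Here $v'$ is any path obtained from $v$ by deleting its first edge and appending an edge, and the matrices belong to the deleted edge.*

*Proof:* By [10, Thms. 2.1 and 2.2], there are squared norms $V_a$, one for each node, such that
$$\alpha^2V_b(Ax+Bw)+\|Cx+Dw\|^2\le V_a(x)+\|w\|^2$$
on every edge from $a$ to $b$. John's theorem gives quadratic forms $Z_0(a)$ with $Z_0(a)\le V_a\le nZ_0(a)$. For a path $v$ starting at $a$, put $Z_0(v)=Z_0(a)$ and
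$$Z_k(v)(x)=\sup_w\big[\|Cx+Dw\|^2-\|w\|^2+\alpha^2Z_{k-1}(v^+)(Ax+Bw)\big].$$
By induction, $0\le Z_k(v)\le V_a$. So $Z_k(v)$ is finite, hence quadratic, and $Z_d\le\alpha^{2d}Z_0$. The computation (16) shows that $Y_v=\sum_{k<d}t_k\alpha^2Z_k(v)$ has the required property. ∎

For the rest of this subsection, assume that
$$\underline\pi:=\min_{i,j,s}\pi_{ij}(s)>0.$$
Call a tuple $P\ge0$ *balanced* if $P(i)\ge\underline\pi P(j)$ for all $i,j$. Every tuple of the form $P(i)=\sum_j\pi_{ij}(s)X(j)$ with $X\ge0$ is balanced. In particular, $P_v$ is balanced.

**Definition 12.** The pair $(\mathcal G,\Pi)$ is *mixing at* $\gamma_0\ge0$ if there are $\ell\in\mathbb N$ and $\kappa\in(0,1]$ with the following property. Let $\gamma>0$, $|\gamma-\gamma_0|\le\kappa$ and $0\le\epsilon\le\kappa$. Let $P_0,\dots,P_\ell\in\mathbb D$ be balanced, with $P_k=\mathcal T_{s_k}(P_{k+1})$ for some letters $s_k$. Then

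$$
P_0-\mathcal T_{s_0\cdots s_{\ell-1}}(Z)\ge\kappa\,\mu(P_\ell-Z)\,I\qquad\text{for all }0\le Z\le P_\ell. \tag{17}
$$

In words, a gap between ordered terminal values spreads to every direction within $\ell$ steps. No contraction is assumed. The following lemma is the key step.

**Lemma 13.** *In the setting of Lemma 9, suppose that (17) holds for the given $\gamma$ and $\epsilon$. Let $K\ge2\log(\rho/\epsilon)$ be a positive integer and $|u|\ge K\ell$. Let $uf$ and $uf'$ be $L$-admissible, with $f,f'\ne\emptyset$. Then*

$$
P_{uf}\le P_{uf'}+\sigma I\quad\text{or}\quad P_{uf'}\le P_{uf}+\sigma I,\qquad
\sigma=\frac{Nn\rho^2}{\epsilon}\,e^{-\underline\pi\kappa^2K/22}.
$$

*Proof:* Moving surplus letters into $f$ and $f'$, we may write $u=u_1\cdots u_K$ with blocks of length $\ell$. For $0\le k\le K$, put

$$
v_k=u_{k+1}\cdots u_Kf,\qquad P_k=P_{v_k},\qquad
\varphi_k(\Delta)=\operatorname{tr}\Lambda_{u_1\cdots u_k,v_k}(\Delta),\qquad h_k=\varphi_k(I).
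$$

Primed symbols refer to $f'$. We have $h_0=Nn$, and $h_K\le Nn\rho/\epsilon$ by (12). Taking $Z=P_k-\epsilon I$ in (11) and (17) gives $\Lambda_{u_k,v_k}(I)\ge\kappa I$. Hence $h_k\ge\kappa h_{k-1}>0$. The numbers $\zeta_k=\kappa h_{k-1}/h_k$ therefore satisfy

$$
0<\zeta_k\le1,\qquad\prod_{k=1}^K\zeta_k\ge\kappa^K\epsilon/\rho, \tag{18}
$$

and so do the $\zeta_k'$.

We now construct a common lower bound for the two solutions and raise it after each block. Start from $Z_K=0$. Given $0\le Z_k\le P_k,P_k'$, set

$$
\Delta_k=P_k-Z_k,\qquad\Delta_k'=P_k'-Z_k,\qquad
\eta_k=\tfrac\kappa2\min\{\mu(\Delta_k),\mu(\Delta_k')\},
$$

and let $Z_{k-1}=\mathcal T_{u_k}(Z_k)+\eta_kI$.

The tuple $\hat\Delta=P_{k-1}-\mathcal T_{u_k}(Z_k)$ is balanced, and $\hat\Delta\ge2\eta_kI$ by (17). Thus $\frac12\hat\Delta\le\Delta_{k-1}\le\hat\Delta$, and likewise for the primed gap. So the construction continues down to $k=0$, and

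$$
\mu(\Delta_k)\ge\tfrac12\underline\pi\|\Delta_k\|,\qquad\mu(\Delta_k')\ge\tfrac12\underline\pi\|\Delta_k'\|. \tag{19}
$$

For $k=K$, (19) holds because $P_f$ and $P_{f'}$ are balanced.

By (11),
$$\varphi_{k-1}(\Delta_{k-1})\le\varphi_k(\Delta_k)-\eta_kh_{k-1},$$
and the same holds with primes. Suppose that the minimum defining $\eta_k$ is attained by $\Delta_k$. Since $\varphi_k(\Delta_k)\le h_k\|\Delta_k\|$, (19) gives
$$\varphi_{k-1}(\Delta_{k-1})\le(1-\tfrac14\underline\pi\zeta_k)\,\varphi_k(\Delta_k).$$
Otherwise the primed version holds. Because $\zeta_k,\zeta'_k\le1$, the product $p_k=\varphi_k(\Delta_k)\varphi_k'(\Delta_k')$ satisfies in both cases
$$p_{k-1}\le(1-\tfrac14\underline\pi\zeta_k\zeta_k')\,p_k.$$

By (18) and the arithmetic–geometric mean inequality,
$$\sum_{k=1}^K\zeta_k\zeta_k'\ge K\kappa^2(\epsilon/\rho)^{2/K}\ge K\kappa^2/e.$$
Also $p_K\le(Nn\rho^2/\epsilon)^2$ and $8e<22$. Therefore $\operatorname{tr}\Delta_0\cdot\operatorname{tr}\Delta_0'=p_0\le\sigma^2$. If $\operatorname{tr}\Delta_0\le\sigma$, then $P_0\le Z_0+\sigma I\le P_0'+\sigma I$. The other case is symmetric. ∎

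We next show that failure of mixing forces many modes to map one proper subspace onto another. Let $q=n^2$ and, for a fixed $\gamma>0$, define

$$
H_j=\begin{bmatrix}A(j)&B(j)\\D(j)^{\mathsf T}C(j)&D(j)^{\mathsf T}D(j)-\gamma^2I\end{bmatrix},\qquad
\mathcal I=\{j:\det H_j\ne0\}.
$$

Definition 6 gives the identity

$$
(\gamma^2I-D^{\mathsf T}D)\,\mathcal W^{-1}\mathcal R=D^{\mathsf T}C+B^{\mathsf T}X\mathcal F, \tag{20}
$$

where all operators are evaluated at $(j,X)$.

**Lemma 14.** *Suppose that the columns of the $B(i)$ span $\mathbb R^n$, that $\mathcal I\ne\emptyset$, and that $(\mathcal G,\Pi)$ is not mixing at $\gamma$. Then there are nonzero proper subspaces $U_0,\dots,U_{q+1}$ of equal dimension, together with letters $s_t$ and tuples $P_t,X_t$ for $1\le t\le q+1$, such that:*

1. *$P_t(i)=\sum_j\pi_{ij}(s_t)X_t(j)$ for all $i$;*
2. *$\mathcal W(j,P_t(j))>0$ and $\mathcal F(j,P_t(j))U_{t-1}=U_t$ for $j\in\mathcal I$;*
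3. *$X_t(j)=\mathcal S(j,P_{t+1}(j))$ for $j\in\mathcal I$ and $t\le q$.*

*Proof:* Let $\ell=n(q+1)$, and take counterexamples to (17) with $\kappa\to0$. Their levels tend to $\gamma$ and their perturbations tend to zero. Since $P_k\in\mathbb D$ is balanced, all matrices $B(i)^{\mathsf T}P_k(j)B(i)$ stay bounded. By the spanning hypothesis, so do the $P_k$. The matrices
$$X_k(j):=\mathcal S(j,P_{k+1}(j))\le P_k(j)/\underline\pi$$
are then at most $bI$ for a constant $b$. Pass to a subsequence on which the letters are fixed and all these matrices converge.

Let $j\in\mathcal I$ and evaluate the operators at $(j,P)$, where $P=P_{k+1}(j)$. From $\mathcal R^{\mathsf T}\mathcal W^{-1}\mathcal R\le bI$ we get $\mathcal R\mathcal R^{\mathsf T}\le b\mathcal W$, which persists in the limit. If $\mathcal Ww=0$ in the limit, then $\mathcal R^{\mathsf T}w=0$ too. These two equations say that
$$\begin{bmatrix}w^{\mathsf T}B^{\mathsf T}P&w^{\mathsf T}\end{bmatrix}H_j=0,$$
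so $w=0$. Thus the limit of $\mathcal W$ is positive definite, and $F_k(j):=\mathcal F(j,P_{k+1}(j))$ converges. Its limit is invertible, because (20) gives
$$H_j\begin{bmatrix}I\\\mathcal W^{-1}\mathcal R\end{bmatrix}=\begin{bmatrix}I\\-B^{\mathsf T}P\end{bmatrix}F_k(j).$$

Consequently (9) holds along the subsequence with one $\omega>0$ for all modes in $\mathcal I$. Fix $j\in\mathcal I$ and put $\Delta=P_\ell(j)-Z(j)$. By iteration, each block of the left side of (17) is at least

$$
(\underline\pi\omega)^\ell\sum_\Xi\Xi^{\mathsf T}F_{\ell-1}(j)^{\mathsf T}\Delta F_{\ell-1}(j)\,\Xi, \tag{21}
$$

where $\Xi=F_{\ell-2}(j_{\ell-2})\cdots F_0(j_0)$ and all indices range over $\mathcal I$.

Suppose that, in the limit, the vectors $\Xi x$ span $\mathbb R^n$ for every $x\ne0$. Then $\sum_\Xi(y^{\mathsf T}\Xi x)^2$ has a positive lower bound over unit vectors $x,y$, uniformly for all late terms of the subsequence. So (21) is at least a fixed positive multiple of $\|\Delta\|I$. This contradicts the failure of (17).

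Hence some $x\ne0$ fails this property. Using the limit matrices, set $U_0=\mathbb Rx$ and $U_{k+1}=\sum_{j\in\mathcal I}F_k(j)U_k$. The dimensions of $U_0,\dots,U_{\ell-1}$ are nondecreasing and lie between $1$ and $n-1$. Since $\ell>(n-1)(q+1)$, some $q+2$ consecutive dimensions agree. Relabel that stretch. ∎

**Proposition 15.** *Let all transition probabilities be positive.*

*(a) Suppose that, on some set of modes, $B(i)=0$, the $A(i)$ are invertible, and their products of some fixed length span $\mathbb R^{n\times n}$. Then $(\mathcal G,\Pi)$ is mixing at every $\gamma\ge0$.*

*(b) Fix $\Pi$, and suppose that some $n+6$ modes have equal rows in each $\Pi(s)$. Then, for Lebesgue almost every $\mathcal G$, the pair is mixing at every $\gamma>0$.*

*(c) If $N\ge3n^{10}$, then Lebesgue almost every pair $(\mathcal G,\Pi)$ is mixing at every $\gamma>0$.*

*Proof:* (a) For these modes, $\mathcal S(i,X)-\mathcal S(i,Z)=A^{\mathsf T}(X-Z)A$. Thus (21) holds with $\omega=1$ and $F_k(i)=A(i)$, the indices ranging over the given set. Take $\ell-1$ to be the given length and use the estimate that follows (21).

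For (b) and (c), let $g_i$ be the list of the $n_g$ entries of $A(i),B(i),C(i),D(i)$. Outside a null set, the entries of $g_1,\dots,g_N$ are algebraically independent over $\mathbb Q$. Assume this. The columns of the $B(i)$ then span $\mathbb R^n$, since $N\ge n$.

Call a mode $i$ *free* over a field $\mathbb K\subset\mathbb R$ if $g_i$ is algebraically independent over $\mathbb K$. If $\mathbb K$ has transcendence degree $\tau$ over $\mathbb Q$, then subadditivity gives

$$
\sum_i\big(n_g-\operatorname{trdeg}_{\mathbb K}\mathbb K(g_i)\big)\le\tau. \tag{22}
$$

So at most $\tau$ modes are not free. A nonzero rational function with coefficients in $\mathbb K$ is defined and nonzero at $g_i$ whenever $i$ is free.

Suppose that mixing fails at some $\gamma>0$. All modes but at most one are free over $\mathbb Q(\gamma)$. Such a mode $i$ lies in $\mathcal I$, the matrices

$$
G_i=B(\gamma^2I-D^{\mathsf T}D)^{-1}B^{\mathsf T},\qquad
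\bar A_i=A+B(\gamma^2I-D^{\mathsf T}D)^{-1}D^{\mathsf T}C
$$

are defined, and $\bar A_i$ is invertible. Indeed, the relevant determinants are nonzero at $A=I$, $B=0$, $C=0$, $D=0$.

Apply Lemma 14, which forces $n\ge2$. Let $\Gamma_t$ be the orthogonal projector onto $U_t$. For these modes, (20) gives

$$
(I-G_iP_t(i))\,\mathcal F(i,P_t(i))=\bar A_i, \tag{23}
$$

and consequently

$$
(I-\Gamma_{t-1})\bar A_i^{-1}\big(\Gamma_t-G_iP_t(i)\Gamma_t\big)=0. \tag{24}
$$

(b) On the $n+6$ given modes, $P_1(i)$ has a common value $P$. Let $d=\dim U_0$, and let $\mathbb K$ be generated by $\gamma$ and the entries of $\Gamma_0,\Gamma_1,P$. Each projector is rational in the $d(n-d)$ free entries of an echelon basis. Hence
$$\tau\le1+2d(n-d)+n(n+1)/2.$$
For at least $n+5$ of the modes, (23) expresses $A(i)$ over $\mathbb K$ in terms of $B(i),C(i),D(i)$ and a matrix that maps $U_0$ into $U_1$. Such matrices form a linear space, defined over $\mathbb K$, of dimension $n^2-d(n-d)$. By (22), $(n+5)d(n-d)\le\tau$. Since $d(n-d)\ge n-1$, we obtain
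$$(n+3)(n-1)\le1+n(n+1)/2,$$
which is false for $n\ge2$.

(c) Outside a null set, the $g_i$ and the first $N-1$ entries of all rows of all $\Pi(s)$ are jointly algebraically independent. Assume this. We bound one transcendence degree from below and from above.

*The fields.* For each time $1\le t\le q+1$ and matrix position $(a,b)$, form the vector
$$v=\big((X_t(j)\Gamma_t)_{ab}\big)_{j\in\mathcal N}\in\mathbb R^N,$$
and assign it the letter $s_t$. List these $h=q(q+1)$ vectors in order of increasing time. Call a vector *new* if it is not a linear combination of the all-ones vector and earlier vectors with the same letter. Let $e_t\le q$ be the number of new vectors at time $t$, and put $e_{\le k}=e_1+\dots+e_k$.

Express every other vector through the all-ones vector and the earlier new vectors with its letter. Let $\mathbb K$ be generated by the coefficients of these expressions, by $\gamma$, by the entries of all $\Gamma_t$, and by the entries of $X_t(j)\Gamma_t$ for the mode $j\notin\mathcal I$, if there is one. Since $q\ge4$,

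$$
\tau\le h^2+1+q(q+2)+h=(q^2+q+1)^2+q<2q^4. \tag{25}
$$

For a new vector $v$ with letter $s$, put $\xi_i(v)=\sum_j\pi_{ij}(s)v_j$. Item 1 of Lemma 14 gives

$$
P_t(i)\Gamma_t=\Theta_t+\sum_{v\text{ new, of time}\le t}\xi_i(v)\,\Theta_{t,v}, \tag{26}
$$

with matrices $\Theta_t,\Theta_{t,v}$ over $\mathbb K$. If $v$ is new at time $t$, then $\Theta_{t,v}$ has an entry equal to one. Let $\mathbb K_k$ be generated over $\mathbb K$ by all $g_i$ and all $\xi_i(v)$ with $v$ new and of time at most $k$.

*Lower bound.* We claim that $X_t(j)\Gamma_t$ has entries in $\mathbb K_k$ for $t<k$. This holds by construction if $j\notin\mathcal I$. Otherwise, let $x$ be a column of $\Gamma_t$ and put $\bar P=P_{t+1}(j)\Gamma_{t+1}$. Consider the linear system in $(w,y)$

$$
y=Ax+Bw,\qquad y=\Gamma_{t+1}y,\qquad(\gamma^2I-D^{\mathsf T}D)w=D^{\mathsf T}Cx+B^{\mathsf T}\bar Py.
$$

Its coefficients lie in $\mathbb K_k$ by (26). Evaluate the operators at $(j,P_{t+1}(j))$. Every solution satisfies $\mathcal Ww=\mathcal Rx$. Conversely, $w=\mathcal W^{-1}\mathcal Rx$ and $y=\mathcal Fx$ solve the system, by (20) and item 2. The solution is thus unique, so its entries lie in $\mathbb K_k$. By item 3,
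$$X_t(j)x=C^{\mathsf T}(Cx+Dw)+A^{\mathsf T}\bar Py,$$
which proves the claim.

Each new vector of time less than $k$ and letter $s$ therefore imposes the linear equation $\sum_j\pi_{ij}(s)v_j=\xi_i(v)$ over $\mathbb K_k$ on row $i$ of $\Pi(s)$, for every $i$. For each row, these equations and the row-sum equation are linearly independent. So the entries of $\Pi$ have transcendence degree at most $JN(N-1)-Ne_{\le k-1}$ over $\mathbb K_k$. Joint independence of the data now gives

$$
\operatorname{trdeg}_{\mathbb Q}\mathbb K_k\ge Nn_g+Ne_{\le k-1}. \tag{27}
$$

*Upper bound.* Let $i$ be free over $\mathbb K$, and let $v$ be new at time $t$. Substituting (26) into (24) gives an affine equation in the numbers $\xi_i(\cdot)$. The coefficient of $\xi_i(v)$ is
$$-(I-\Gamma_{t-1})\bar A_i^{-1}G_i\Theta_{t,v}.$$
This is a nonzero rational function of $g_i$ over $\mathbb K$. To see this, evaluate it at $A=I$, $C=0$, $D=0$, $B=[\,y\ 0\ \cdots\ 0\,]$, where $y\notin U_{t-1}$ and $y^{\mathsf T}\Theta_{t,v}\ne0$. So the coefficient is nonzero at $g_i$, and we can solve for $\xi_i(v)$.

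Proceeding in order of time, we eliminate one generator of $\mathbb K_k$ for each free mode and each $t\le k$ with $e_t>0$. If $b_k$ counts these times, then
$$\operatorname{trdeg}_{\mathbb Q}\mathbb K_k\le\tau+Nn_g+Ne_{\le k}-(N-\tau)b_k.$$
Together with (27), this gives

$$
(N-\tau)b_k\le\tau+Ne_k,\qquad1\le k\le q+1. \tag{28}
$$

*Contradiction.* Since $N>\tau$, a free mode $i$ exists. If $e_1=0$, then $P_1(i)\Gamma_1=\Theta_1$, and (24) at $t=1$ would be a rational identity in $g_i$ over $\mathbb K$. That identity fails when $B=0$ and $A^{-1}U_1\not\subset U_0$. Hence $e_1>0$.

Let $k$ be the first time with $e_k=0$, or $k=q+1$ if there is none. In both cases $b_k\ge e_k+1$. By (28) and (25),
$$N\le\tau(e_k+2)<2q^4(q+2)\le3q^5=3n^{10},$$
contrary to the hypothesis. ∎

We can now prove the main result.

**Theorem 16.** *Suppose that all transition probabilities are positive, that the system is stable on $\Psi$, and that $(\mathcal G,\Pi)$ is mixing at $\gamma_*(\Psi)$ with constants $\ell,\kappa$. Put $a=\underline\pi\kappa^2/(132\,\ell)$. There are $C_0$ and $M_0$ such that*

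$$
\gamma_*(\Psi^{[M]})\le\gamma_M\le\gamma_*(\Psi^{[M]})+C_0e^{-aM}\qquad\text{for all }M\ge M_0. \tag{29}
$$

*If $\Psi$ has finite memory, then, as $\delta\downarrow0$, the LMIs (4) are feasible at $\gamma=\gamma_*(\Psi)+\delta$ with*
$$M\le a^{-1}\log(1/\delta)+O(1).$$
*Their number is $O(\delta^{-(\log J)/a})$.*

*Proof:* By Proposition 2 and (5), we can choose $M_1$ so that the system is stable on $\Psi^{[M_1]}$ and $\gamma_*(\Psi^{[M_1]})\le\gamma_*(\Psi)+\kappa/2$. Let $M\ge M_1$ and $0<\delta\le\kappa/2$. Apply Lemma 9 with $L=M$. Since $\Psi^{[M]}\subset\Psi^{[M_1]}$, one $\beta$ serves for all such $M$. The resulting $\gamma$ and $\epsilon$ lie in the range of Definition 12. Put

$$
K=\left\lceil\frac{44}{\underline\pi\kappa^2}\log\frac{2Nn\rho}{\epsilon}\right\rceil,
$$

and suppose that $M\ge K\ell$. Lemma 13 then applies, with $Nn\sigma\le\epsilon/4$.

For $u\in\Psi_M$, consider the tuples $P_{uf}$ with $f\ne\emptyset$ and $uf$ $M$-admissible. Choose one of them, $Y(u)$, whose trace is within $\sigma$ of the supremum. We claim that

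$$
P_{uf}\le Y(u)+Nn\sigma I\qquad\text{for all such }f. \tag{30}
$$

By Lemma 13, either $P_{uf}\le Y(u)+\sigma I$, or $P_{uf}-Y(u)+\sigma I\ge0$. In the second case, the latter tuple has trace at most $(Nn+1)\sigma$. So (30) holds in both cases.

Let $r\in\Psi_{M+1}$ and write $Y(r^+)=P_{r^+f}$. By splicing, $rf$ is $M$-admissible, and it begins with $r^-$. Thus (30) gives
$$\mathcal T_{r_1}(Y(r^+))=P_{rf}\le Y(r^-)+\tfrac\epsilon2I.$$
By Lemma 8, (4) is feasible at $\gamma=\gamma_*(\Psi^{[M]})+\delta$.

Finally, $\rho/\epsilon\le64\beta^4(\gamma_*(\Psi)+1)\delta^{-3}$. Hence $K\ell\le a^{-1}\log(C_0/\delta)$ for a constant $C_0$ independent of $M$ and $\delta$. For large $M$ we may take $\delta=C_0e^{-aM}$, which proves (29). The remaining statements follow because $\Psi^{[M]}=\Psi$ for large $M$ and there are at most $NJ^{M+1}$ inequalities. ∎

**Remark 17.** For almost every $\mathcal G$ we have $\gamma_*(\Psi)\ge\max_i\|D(i)\|>0$. Each part of Proposition 15 therefore supplies the mixing hypothesis of Theorem 16, and the exceptional null sets do not depend on $\Psi$. Part (b) covers independent modes with a switched distribution whenever $N\ge n+6$.

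**Remark 18.** The constants in parts (b) and (c) come from compactness and are not explicit. We have not determined whether almost every system is mixing for each $N\ge2$. We also do not know whether (29) can fail for a stable system with positive transition probabilities that is not mixing. Theorem 10 needs neither positive transition probabilities nor mixing.

## IV. Examples

In both examples $n=1$, $J=2$, and switching is arbitrary.

**Example 19.** A logarithmic window is necessary in Theorem 16. Let $(A,B,C,D)$ equal $(1,0,1,0)$, $(1,0,0,0)$ and $(0,1,0,0)$ in modes 1, 2 and 3, and let

$$
\Pi(1)=\frac1{12}\begin{bmatrix}7&1&4\\1&7&4\\4&4&4\end{bmatrix},\qquad
\Pi(2)=\frac1{12}\begin{bmatrix}1&7&4\\7&1&4\\4&4&4\end{bmatrix}.
$$

Each transition enters mode 3 with probability $1/3$, so the system is stable. It is mixing by Proposition 15(a).

Let $V_i(\psi)$ be the expected number of visits to mode 1 before the first visit to mode 3, starting from $i$. Conditioning on the first transition gives

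$$
V_1+V_2=3,\qquad V_1-V_2=\sum_{t\ge0}2^{-t}\prod_{k=1}^t(-1)^{\psi(k)-1}.
$$

An input $w$ applied in mode 3 produces expected output energy $w^2(V_1+V_2)/3=w^2$ before the state is overwritten. Inputs in the other modes have no effect. Thus $\gamma_*=1$.

Suppose that (4) holds, and let $u=1^M$. Iterating the inequalities for modes 1 and 2 gives $X(i,u)\ge V_i(\psi)$ for every $\psi$ beginning with $u$. The choices $\psi=1^\infty$ and $\psi=1^M2\,1^\infty$ yield $X(1,u)\ge5/2$ and $X(2,u)\ge1/2+2^{-M}$. The inequality for mode 3 gives $3\gamma^2>X(1,u)+X(2,u)$. Therefore
$$\gamma_M^2\ge1+\tfrac13\,2^{-M}.$$
No finite window is exact, and accuracy $\delta$ requires $M\ge\log_2(1/\delta)-O(1)$.

**Example 20.** The zero pattern hypothesis cannot be removed from Theorem 5. Let $N=4$, with $A(1)=A(2)=1$, $A(3)=\sqrt2$ and $A(4)=0$. Letter 1 exchanges modes 1 and 2. Letter 2 sends mode 1 to mode 3 and mode 2 to mode 4. Under both letters, modes 3 and 4 move to mode 1 or 2 with equal probability. On diagonal matrices,

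$$
\mathcal L_1(y)=(y_2,\,y_1,\,y_1+y_2,\,0),\qquad\mathcal L_2(y)=(y_3,\,y_4,\,y_1+y_2,\,0).
$$

Both maps preserve the bounded set $\{y\ge0:y_1+y_2\le2,\ y_3\le2,\ y_4=0\}$. Both send $(1,1,1,1)$ to $(1,1,2,0)$, which lies in this set and is fixed by $\mathcal L_1$. Hence $\lambda_*=1$.

Suppose that (3) holds, so that $\lambda\ge1$, and put $y_i=X(i,1^M)$. For each $i\in\{1,2\}$, one of the words $1^M2$ and $1^{M+1}2$ leads from mode $i$ to mode 3. Append $1^M$ to that word and iterate (3) along it. This gives $\lambda^{M+2}y_i>y_3$. Also $\lambda y_3>y_1+y_2$. Thus $\lambda^{M+3}>2$, and
$$\lambda_M\ge2^{1/(M+3)}.$$

The example also shows that the order of the scaling in Theorem 10 is optimal. Take $B=C=D=0$ and divide each $A(i)$ by $\alpha_0=2^{1/(2(M+3))}$. Then (4) is infeasible with window $M$ for every $\gamma$, although $\mathcal G_\alpha$ is stable with zero gain for every $\alpha<\alpha_0$. So the factor in Theorem 10 cannot be replaced by $1+o(1/M)$.

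## V. Conclusion

We have bounded the window length needed by the LMIs of Lutz and Stilwell. For switching constraints of finite memory, the loss in the gain is controlled by a scaling that depends only on the dimensions and the window, whenever the scaled system is stable. For stable systems with positive transition probabilities and mixing, a window logarithmic in the inverse accuracy suffices, and this order is optimal. For the decay rate, a common zero pattern is enough for a logarithmic window. Reducing the number of modes needed for generic mixing remains open.
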